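# Sharp convergence thresholds for enhanced Dai–Liao methods for strongly monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract**
Waziri, Ahmed, Sabi'u and Halilu proposed two Dai–Liao projection methods, EDLM1 and EDLM2, whose secant equation is corrected by values of $\frac12\|F\|^2$. We show that, with this correction, every positive bounded Dai–Liao parameter makes the iteration converge to a non-solution of $ax=0$, from every nonzero starting point, once $a$ is large enough. In particular, the published convergence theorem for EDLM2 is false.

We then find exact thresholds for $m$-strongly monotone, $L$-Lipschitz mappings, with secant pairs taken along the trial step. Let $p,q$ be the parameters of the methods and $\xi$ the weight of the correction. If $T=p-q<2$, then EDLM2 can converge to a non-solution exactly when $L>L_*=1+T/(2\xi)$. For $1\le L\le L_*$, its worst relative residual after $N$ iterations, over runs whose line search never breaks down, has order $N^{-2T/(2-T)}\exp(-\Theta((L_*-L)N))$. If the line search constant satisfies $\sigma\le1-1/(4p)$, then EDLM1 is globally convergent for all $L$ exactly when $m\ge1/(4p)$.

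**Keywords** Nonlinear equations · Hyperplane projection · Modified secant equation · Lower bound · Global convergence

**Mathematics Subject Classification** 90C30 · 65K05 · 65H10 · 90C53

## 1 Introduction

Projection methods with conjugate gradient (CG) directions are widely used for large nonlinear systems, because they store only a few vectors and need no derivatives. We consider the system

$$F(x)=0,\qquad x\in\mathbf R^n,\tag{1.1}$$

where, for some $0<m\le L$ and all $x,y\in\mathbf R^n$,

$$(F(x)-F(y))^T(x-y)\ge m\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|.\tag{1.2}$$

Such a system has a unique solution $x^*$ [10]. With $F_k=F(x_k)$, a direction of Dai–Liao (DL) type [5] is

$$d_0=-F_0,\qquad d_{k+1}=-F_{k+1}+\frac{(w_k-t_ks_k)^TF_{k+1}}{d_k^Tw_k}\,d_k.\tag{1.3}$$

Here $s_k$ is a step, $w_k$ is a secant vector and $t_k>0$ is the DL parameter.

In unconstrained optimization, Zhang et al. [16] and Wei et al. [14] improved the secant vector by using objective values. Yabe and Takano [15] and Li et al. [9] built convergent DL methods on these vectors. Babaie-Kafaki and Ghanbari [3] used an eigenvalue analysis to obtain a two-parameter family of descent choices of $t_k$, which contains that of Hager and Zhang [6].

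For monotone equations, CG directions are combined with the hyperplane projection of Solodov and Svaiter [11]; see, for example, [2,17]. The standard convergence theory, presented in a general framework in [8], assumes

$$F_k^Td_k\le-c\|F_k\|^2,\qquad\|d_k\|\le C\|F_k\|.\tag{1.4}$$

Recent methods secure such bounds by shifting the secant vector and clipping a spectral parameter [7]. A faulty direction estimate in another projection method was reported in [1].

Following [12], Waziri et al. [13] carried the function-value correction over to (1.1), with $f=\frac12\|F\|^2$ as the objective and $F$ in place of its gradient. Their methods EDLM1 and EDLM2 use two rescalings of the parameter of [3]. Theorems 3.1 and 3.2 of [13] assert that both are globally convergent under (1.2).

Here we ask how far these two theorems can hold. Since $F$ is not the gradient of $f$, the correction need not tend to zero with the step. A short step then produces a large secant slope, which can make the next step shorter still. Our results are as follows.

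1. For any positive weight $\xi$ of the correction, every positive bounded DL parameter fails on $F(x)=ax$ for large $a$ (Theorem 2.2). This covers EDLM2 and the classical constant parameter.
2. If the parameter tends to infinity with the secant slope, however slowly but at most quadratically, then every run without a line search breakdown converges linearly (Theorem 3.1).
3. For EDLM2 with $T=p-q<2$, runs without breakdown all converge to $x^*$ exactly when $L\le L_*=1+T/(2\xi)$. We prove matching lower and upper rate bounds for $1\le L\le L_*$, in every dimension. At $L=L_*$ the exact order is $N^{-2T/(2-T)}$ (Theorems 2.3 and 3.2).
4. For EDLM1 with $\sigma\le1-1/(4p)$, global convergence for all $L$ holds exactly when $m\ge1/(4p)$ (Theorem 2.1 and Corollary 3.1).

The upper bounds do not assume (1.4). Items 2–4 use secant pairs along the trial step, for the reason given in Remark 2.1. Item 1 and the lower bounds in item 3 do not depend on that convention.

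Section 2 states the methods and constructs the examples. Section 3 proves the matching convergence results. Section 4 gives numerical instances, and Section 5 concludes.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and (1.2) holds. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $m$, $L$ and the parameters of the method, and not on $n$, $k$, $x_0$ or the particular mapping.

Given a trial point $z_k=x_k+\alpha_kd_k$, the projection step of [11] is

$$x_{k+1}=x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k).\tag{2.1}$$

Put $s_k=z_k-x_k$ and $y_k=F(z_k)-F_k$. For a weight $\xi>0$, the corrected secant vector is

$$w_k=y_k+\xi\frac{\max\{\varsigma_k,0\}}{\|s_k\|^2}s_k,\tag{2.2}$$

where

$$\varsigma_k=2(f(x_k)-f(z_k))+s_k^T(F_k+F(z_k))=(F_k+F(z_k))^T(s_k-y_k).\tag{2.3}$$

EDLM2 is written in [13] with a weight $\kappa$ and the quantity $3\varsigma_k$, so for that method $\xi=3\kappa$.

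**Algorithm 2.1**

**Step 0:** Choose $x_0\ne x^*$, $\sigma,\rho\in(0,1)$ and $\xi>0$. Set $k=0$ and $d_0=-F_0$.

**Step 1:** If $F_k^Td_k\ge0$, stop and declare a *breakdown*.

**Step 2:** Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|d_k\|^2.\tag{2.4}$$

**Step 3:** Compute $x_{k+1}$ from (2.1).

**Step 4:** Choose $t_k>0$ and compute $d_{k+1}$ from (1.3) and (2.2).

**Step 5:** Increase $k$ by one and return to Step 1.

Step 1 only gives a name to a failure. If $F_k^Td_k\ge0$ and $d_k\ne0$, monotonicity shows that no $\alpha>0$ satisfies (2.4). If $d_k=0$, the next direction is undefined.

If $F_k^Td_k<0$, Step 2 terminates by continuity and $F(z_k)\neq0$. Then

$$F(z_k)^T(x_{k+1}-x^*)=F(z_k)^T(z_k-x^*)\ge m\|z_k-x^*\|^2>0,\tag{2.5}$$

so $x_{k+1}\ne x^*$. Thus a run either breaks down or is infinite.

**Remark 2.1** In [13], $y_k$ is written as $F_{k+1}-F_k$, and the analysis uses both $s_k=x_{k+1}-x_k$ and $s_k=\alpha_kd_k$. After a projection, these two steps generally differ. With either of them, the choice $y_k=F_{k+1}-F_k$ can make the denominator of (1.3) vanish (Example 4.4). Our convention retains the two facts on which [13, Lemma 2.1] rests, namely $s_k=\alpha_kd_k$ and $s_k^Ty_k\ge m\|s_k\|^2$. In Sect. 2.2 we have $x_{k+1}=z_k$, so all the conventions agree there.

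Set

$$\varepsilon_k=\|s_k\|,\qquad u_k=\frac{s_k}{\varepsilon_k},\qquad h_k=\frac{\varepsilon_k}{\|F_k\|},\qquad R_k=\frac1{h_k}.$$

We split the relevant vectors along $u_k$:

$$\begin{aligned}y_k&=\varepsilon_k(a_ku_k+b_k),&\qquad w_k&=\varepsilon_k(A_ku_k+b_k),\\ F(z_k)&=-\psi_ku_k+\nu_k,& F_{k+1}&=-\varphi_ku_k+v_k,\end{aligned}\tag{2.6}$$

where $b_k,\nu_k,v_k$ are orthogonal to $u_k$. The number $A_k=a_k+\xi\max\{\varsigma_k,0\}/\varepsilon_k^2$ is the corrected secant slope. Condition (2.4) says that $\psi_k\ge\sigma\varepsilon_k$, and (2.3) becomes

$$\varsigma_k/\varepsilon_k=(a_k-1)(2\psi_k+a_k\varepsilon_k)-(2\nu_k-\varepsilon_kb_k)^Tb_k.\tag{2.7}$$

**Lemma 2.1** *At every completed iteration,*

$$a_k^2+\|b_k\|^2\le L^2,\qquad m\le a_k\le A_k\le C(1+R_k),\tag{2.8}$$

*and*

$$d_{k+1}=-v_k+B_ku_k,\qquad B_k=\frac{t_k\varphi_k+b_k^Tv_k}{A_k}.\tag{2.9}$$

*If $\|b_k\|^2<4t_kA_k$, then $F_{k+1}^Td_{k+1}<0$.*

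*Proof* By (2.3), $|\varsigma_k|\le(2\|F_k\|+L\varepsilon_k)(1+L)\varepsilon_k$. This and (1.2) give (2.8). Substituting (2.6) into (1.3) gives (2.9), and therefore

$$-F_{k+1}^Td_{k+1}=\|v_k\|^2+\varphi_kB_k=\|v_k\|^2+\frac{\varphi_kb_k^Tv_k+t_k\varphi_k^2}{A_k}.\tag{2.10}$$

This quadratic form in $(\varphi_k,v_k)$ is positive definite when $\|b_k\|^2<4t_kA_k$. ∎

The last condition is the eigenvalue criterion of [3] in the coordinates (2.6). From now on, $p\ge\frac14$, $q\le0$ and $T=p-q$.

### 2.1 The first enhanced Dai–Liao method

EDLM1 uses the parameter [13, (2.47), (2.50)]

$$t_k=p\frac{\|w_k\|^2}{\|s_k\|^2}-q\frac{(s_k^Tw_k)^2}{\|s_k\|^4}=TA_k^2+p\|b_k\|^2.\tag{2.11}$$

**Theorem 2.1** *If $m\ge1/(4p)$, EDLM1 never breaks down. If $0<m<1/(4p)$ and $\sigma\le1-m$, there is an affine $m$-strongly monotone mapping on $\mathbf R^2$ for which EDLM1, started at the origin, breaks down at $k=1$.*

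*Proof* If $m\ge1/(4p)$, then $4t_kA_k\ge4TA_k^3+\|b_k\|^2$, and Lemma 2.1 applies.

For the second assertion, let $\mu=1-m$ and

$$F(x)=\begin{pmatrix}m&-\zeta\\ \zeta&\chi\end{pmatrix}x-e_1,\qquad\chi=\mu+\frac{\mu^3+m\zeta^2}{2m\mu}.\tag{2.12}$$

For large $\zeta$ we have $\chi\ge m$, so $F$ is $m$-strongly monotone. From $x_0=0$ we get $d_0=e_1$ and $F(e_1)=(-\mu,\zeta)^T$. Since $\mu\ge\sigma$, the unit step is accepted. Moreover $\varsigma_0=-\mu-\mu^2-\zeta^2<0$, so $A_0=m$ and $b_0=\zeta e_2$. Direct substitution gives

$$x_1=\frac{(\mu^2,-\mu\zeta)^T}{\mu^2+\zeta^2},\qquad\varphi_0=\frac{\mu^3+m\zeta^2}{\mu^2+\zeta^2},\qquad v_0=-\frac{\zeta\varphi_0}{2m}e_2.$$

By (2.10) and (2.11),

$$F_1^Td_1=\frac{\varphi_0^2}{4m^2}(\zeta^2-4mt_0)=\frac{\varphi_0^2}{4m^2}\big((1-4pm)\zeta^2-4Tm^3\big),$$

which is positive for large $\zeta$. ∎

### 2.2 The second enhanced Dai–Liao method

EDLM2 uses the parameter [13, (2.55), (2.59)]

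$$t_k=p-q\frac{(s_k^Tw_k)^2}{\|s_k\|^2\|w_k\|^2}=T-\frac{|q|\,\|b_k\|^2}{A_k^2+\|b_k\|^2}\in[p,T].\tag{2.13}$$

For $T<2$, define

$$L_*=1+\frac{T}{2\xi},\qquad\gamma=\frac{2T}{2-T}.\tag{2.14}$$

We say that $x_0$ lies on an *invariant line* if $F(x^*+re)$ is a multiple of $e$ for all real $r$, where $e=(x_0-x^*)/\|x_0-x^*\|$. This holds for every $x_0\neq x^*$ if $n=1$ or $F(x)=ax$. It also holds if $F$ applies the same scalar function to each component and $x_0$ is a constant vector.

**Lemma 2.2** *Let $x_0$ lie on an invariant line, and let the parameters $t_k>0$ be arbitrary. Then the run is infinite, stays on the ray from $x^*$ through $x_0$, and satisfies $x_{k+1}=z_k$. With $K_k=\xi\max\{a_k-1,0\}$,*

$$\|F_{k+1}\|=(1-a_kh_k)\|F_k\|,\qquad R_k\ge a_k+\sigma,\tag{2.15}$$

$$t_kR_{k+1}\ge A_k=2K_kR_k+(1-K_k)a_k.\tag{2.16}$$

*Proof* Suppose that $x_k-x^*$ and $-d_k$ are positive multiples of $e$, as they are for $k=0$. Then $F_k^Td_k<0$, $u_k=-e$ and $b_k=\nu_k=0$. Since $\psi_k\ge\sigma\varepsilon_k>0$, monotonicity shows that $z_k-x^*$ is a positive multiple of $e$. As $F(z_k)$ is parallel to $s_k$, (2.1) gives $x_{k+1}=z_k$.

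Hence $\|F_{k+1}\|=\psi_k=\|F_k\|-a_k\varepsilon_k\ge\sigma\varepsilon_k$, which is (2.15). By (2.7),

$$\varsigma_k/\varepsilon_k^2=(a_k-1)(2R_k-a_k),\tag{2.17}$$

and the formula for $A_k$ follows. Finally, (2.9) gives $d_{k+1}=-(t_k/A_k)F_{k+1}$. This continues the induction, and $\alpha_{k+1}\le1$ gives the inequality in (2.16). ∎

**Theorem 2.2** *Let $0<t_k\le\bar t$ for all $k$, and suppose that $K=\xi(m-1)$ satisfies*

$$\min\{2K,K+1\}>\bar t.\tag{2.18}$$

*Then every run that starts on an invariant line is infinite and converges to a point $x_\infty$ with $\|F(x_\infty)\|\ge c\|F_0\|$. In particular, if $T<2$ and $a>L_*$, then EDLM2 applied to $F(x)=ax$ converges to a non-solution from every $x_0\ne0$.*

*Proof* If $K_k\le1$, then (2.16) gives $A_k\ge2K_kR_k$. If $K_k>1$, then $a_k<R_k$ gives $A_k\ge(K_k+1)R_k$. Since $K_k\ge K$,

$$R_{k+1}\ge\lambda R_k,\qquad\lambda=\min\{2K,K+1\}/\bar t>1.$$

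Thus $\sum_ka_kh_k\le(L/m)\sum_k\lambda^{-k}<\infty$. Also $a_kh_k\le L/(L+\sigma)<1$ by (2.15). Consequently $\prod_k(1-a_kh_k)\ge c$. The iterates move monotonically along a bounded segment, so they converge, and (2.15) proves the first assertion.

For EDLM2, take $\bar t=T$ and $m=L=a$. If $a>L_*$, then $2K>T$ and $K+1>T/2+1>T$, so (2.18) holds. ∎

Because the limiting residual is at least a fixed fraction of $\|F_0\|$, a positive stopping tolerance does not remove the failure. The next result covers the remaining slopes $a\ge1$.

**Theorem 2.3** *Let $T<2$ and $1\le L\le L_*$. Apply EDLM2 to $F(x)=Lx$ from any $x_0\ne0$. Then*

$$\|F_N\|\ge c\,(N+1)^{-\gamma}\exp(-C(L_*-L)N)\,\|F_0\|\qquad(N\ge0),\tag{2.19}$$

*where $c,C$ depend only on $T,\xi,\sigma$.*

*Proof* Put $\hat\delta=2\xi(L_*-L)/T\in[0,1]$. Here $t_k=T$, $a_k=L$ and $K_k=(1-\hat\delta)T/2$. By (2.16),

$$R_{k+1}\ge(1-\hat\delta)R_k+L/\gamma.$$

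Using $(1-\hat\delta)^k\le1/(1+k\hat\delta)$, we obtain

$$R_k\ge\frac L\gamma\sum_{j<k}(1-\hat\delta)^j\ge\frac L\gamma\cdot\frac{k}{1+k\hat\delta}.$$

So $H_k=Lh_k$ satisfies $H_k\le\gamma(1/k+\hat\delta)$ for $k\ge1$. Also $H_k\le L_*/(L_*+\sigma)$ for all $k$, so $\log(1-H_k)\ge-H_k-CH_k^2$. Summation gives

$$\sum_{k<N}\log(1-H_k)\ge-\gamma\log(N+1)-C\hat\delta N-C,$$

and (2.15) finishes the proof. ∎

**Remark 2.2** These examples locate two errors in [13]. First, estimates (3.19) and (3.32) there assert that $|\varsigma_k|\le L\|s_k\|^2$. Their proof treats $F$ as $\nabla f$. In the runs of Theorem 2.2, (2.17) shows that $\varsigma_k/\|s_k\|^2\to\infty$.

Second, the eigenvalue analysis in [13] multiplies the parameter by a spectral coefficient that is absent from the stated directions. Restoring it turns both (2.11) and (2.13) into the parameter of [3],

$$t_k=p\frac{\|w_k\|^2}{s_k^Tw_k}-q\frac{s_k^Tw_k}{\|s_k\|^2}=TA_k+p\frac{\|b_k\|^2}{A_k}.\tag{2.20}$$

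## 3 Convergence result

We now show that nonlinearity and higher dimension do not worsen the thresholds or the rate of Sect. 2. We use the following assumptions.

**Assumption 3.1** The mapping satisfies (1.2), and the run of Algorithm 2.1 is infinite.

**Assumption 3.2** There are positive constants $c_t,C_t$ such that $c_t\le t_k\le C_tA_k^2$ for all $k$.

By (2.8), each of (2.11), (2.13) and (2.20) satisfies Assumption 3.2. Constants below may also depend on $c_t$ and $C_t$. Write $D_k=\|x_k-x^*\|$, so that $mD_k\le\|F_k\|\le LD_k$.

The first lemma is the projection estimate of [11], with the strong monotonicity term retained.

**Lemma 3.1** *Under Assumption 3.1, $\|x_{k+1}-x_k\|\le\varepsilon_k$ and*

$$\|x_{k+1}-z_k\|=\varepsilon_k\|\nu_k\|/\|F(z_k)\|\le\varepsilon_k,\tag{3.1}$$

$$D_{k+1}^2\le D_k^2-\frac{2m}{L^2}\varepsilon_k\psi_k\le(1-ch_k^2)D_k^2.\tag{3.2}$$

*Proof* The vector $x_{k+1}-x_k$ is the orthogonal projection of $s_k$ onto the span of $F(z_k)$. This proves the first bound and (3.1).

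Write $x_k=x_{k+1}+\lambda F(z_k)$, where $\lambda=\varepsilon_k\psi_k/\|F(z_k)\|^2$. By (2.5),

$$D_k^2\ge D_{k+1}^2+2\lambda m\|z_k-x^*\|^2\ge D_{k+1}^2+\frac{2m}{L^2}\varepsilon_k\psi_k.$$

Finally, $\psi_k\ge\sigma\varepsilon_k$ and $\varepsilon_k\ge mh_kD_k$. ∎

**Lemma 3.2** *Under Assumptions 3.1 and 3.2, if $\alpha_{k+1}=1$, then*

$$R_{k+1}\le C(1+A_k/t_k).\tag{3.3}$$

*Proof* By (2.9), both $\|v_k\|$ and $|B_k|$ are at most $\|d_{k+1}\|=\varepsilon_{k+1}$. Since $\varphi_k=(A_kB_k-b_k^Tv_k)/t_k$,

$$\|F_{k+1}\|\le\|v_k\|+|\varphi_k|\le\Big(1+\frac{A_k+L}{t_k}\Big)\varepsilon_{k+1}.\qquad∎$$

The next lemma replaces sufficient descent. It says that a very short step produced by backtracking is followed by a long one.

**Lemma 3.3** *Under Assumptions 3.1 and 3.2, there is a constant $\eta_0\in(0,1)$ such that $h_k\le\eta_0$ and $\alpha_k<1$ imply $h_{k+1}>\eta_0$.*

*Proof* Whenever $\alpha_j<1$, the step $\alpha_j/\rho$ violates (2.4). Lipschitz continuity then gives

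$$0<-F_j^Tu_j\le(L+\sigma)\varepsilon_j/\rho.\tag{3.4}$$

Let $\alpha_k<1$ and $h_k\le\min\{1,1/(2L)\}$. From $\|F_{k+1}-F_k\|\le L\varepsilon_k$ and (3.4), we obtain

$$\|F_{k+1}\|\ge\tfrac12\|F_k\|,\qquad|\varphi_k|\le Ch_k\|F_{k+1}\|.$$

Assumption 3.2 and (2.8) give $t_k/A_k\le C/h_k$ and $\|b_k\|/A_k\le L/m$. Hence $|B_k|\le C\|F_{k+1}\|$ and $\|d_{k+1}\|\le C\|F_{k+1}\|$. For sufficiently small $h_k$, (2.10) now yields

$$-F_{k+1}^Td_{k+1}=\|F_{k+1}\|^2-\varphi_k^2+\varphi_kB_k\ge\tfrac12\|F_{k+1}\|^2.$$

If $\alpha_{k+1}=1$, the Cauchy–Schwarz inequality gives $h_{k+1}\ge\frac12$. Otherwise, (3.4) with $j=k+1$ gives $h_{k+1}\ge c$. It remains to take $\eta_0$ small enough. ∎

**Theorem 3.1** *Let Assumptions 3.1 and 3.2 hold. Suppose that $t_k\ge\tau(A_k)$ for a function $\tau$ with $\tau(A)\to\infty$ as $A\to\infty$. Then $D_{k+2}\le\omega D_k$ for all $k$, with a constant $\omega<1$ that may also depend on $\tau$.*

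*Proof* For every $\epsilon>0$ there is $C_\epsilon$ such that $A_k/t_k\le\epsilon A_k+C_\epsilon$. By (2.8) and (3.3), there is therefore $C_0$ such that

$$\alpha_{k+1}=1\quad\Longrightarrow\quad R_{k+1}\le C_0+R_k/2.$$

Call $k$ *exceptional* if $h_k\le\eta_0$ and $\alpha_k<1$. We claim that $R_k\le M_0=\max\{1/\eta_0,2C_0\}$ for every other index.

This is clear if $h_k>\eta_0$. If $k$ is not exceptional and $h_k\le\eta_0$, then $\alpha_k=1$. In that case $k\ge1$, because $\alpha_0=1$ would give $h_0=1$. By Lemma 3.3, $k-1$ is not exceptional, so induction gives $R_k\le C_0+M_0/2\le M_0$.

By Lemma 3.3, no two consecutive indices are exceptional. The result follows from (3.2). ∎

**Corollary 3.1**

(a) *If $m\ge1/(4p)$, EDLM1 converges R-linearly to $x^*$ for every mapping satisfying (1.2) and every starting point. If $\sigma\le1-1/(4p)$, this statement is false for every smaller $m$.*

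(b) *With the parameter (2.20), Algorithm 2.1 converges R-linearly to $x^*$ for all $m$, $L$ and starting points.*

(c) *Let $t_k=\tau(A_k)$, where $\tau$ is positive and nondecreasing and $\tau(A)=O(A^2)$ as $A\to\infty$. All infinite runs on all strongly monotone Lipschitz systems converge to the solution if and only if $\tau$ is unbounded.*

*Proof* Part (a) combines Theorems 2.1 and 3.1. In (b), $4t_kA_k=4TA_k^2+4p\|b_k\|^2>\|b_k\|^2$, so there is no breakdown and Theorem 3.1 applies. Part (c) follows from Theorem 3.1, and from Theorem 2.2 with $F(x)=ax$ and $a$ large. ∎

Part (b) can also be obtained through (1.4). We include it because it repairs both methods.

Next we treat EDLM2 with $T<2$ and $L\le L_*$. Since $F$ is then $L_*$-Lipschitz, we compute all constants with $L_*$ in place of $L$, so that they do not depend on $L$. Put

$$\delta=L_*-L,\qquad\Delta_k=L_*-a_k.$$

By (2.8),

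$$\delta\le\Delta_k<L_*,\qquad\|b_k\|^2\le2L_*\Delta_k.\tag{3.5}$$

Given $\eta\le\eta_0$, call $k$ *long* if $h_k>\eta$. Call $k$ *regular* if none of $k,k+1,k+2$ is long. By Lemma 3.3, a regular index has $\alpha_k=\alpha_{k+1}=1$. At such indices the iteration obeys the one-dimensional recursion up to controlled errors.

**Lemma 3.4** *Let Assumption 3.1 hold for EDLM2, with $T<2$ and $L\le L_*$. There is a constant $C_1$ such that, for all sufficiently small $\eta$, every regular index satisfies $\psi_k\ge\frac12\|F_k\|$ and*

$$\log\frac{\|F_{k+1}\|}{\|F_k\|}\le-a_kh_k+C_1(h_k^2+h_{k+1}^2),\tag{3.6}$$

$$R_{k+1}\le\Big(1-\frac{\Delta_k}{2L_*}\Big)R_k+\frac{L_*}\gamma+C_1h_k.\tag{3.7}$$

*Proof* Replacing $F(x)$ by $F(\lambda x)/\lambda$ and $x_0$ by $x_0/\lambda$, with $\lambda>0$, divides all iterates and residuals by $\lambda$. It leaves $m,L,\alpha_j,a_j,b_j,A_j,t_j,h_j$ unchanged. We may therefore assume $\|F_k\|=1$.

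Drop the index $k$, and write $h'=h_{k+1}$, $R'=R_{k+1}$ and $\hat h=h+h'$. Thus $\varepsilon=h$. The implied constants below do not depend on $\eta$.

*The residual.* We have $\|F_{k+1}\|=1+O(h)$. Since $\alpha_{k+1}=1$, (2.9) gives $\|v\|\le\varepsilon_{k+1}=O(h')$. By (3.1), $\|\nu-v\|\le L_*h$, so $\|\nu\|=O(\hat h)$. Now

$$F_k=-(\psi+ah)u+(\nu-hb)$$

has norm one, and $\psi>0$. Therefore $\psi$ and $\|F(z_k)\|$ both equal $1-ah+O(\hat h^2)$. Using (3.1) again gives $\|x_{k+1}-z_k\|=O(\hat h^2)$. Hence

$$\psi,\ \varphi,\ \|F_{k+1}\|\ \text{ all equal }\ 1-ah+O(\hat h^2).\tag{3.8}$$

This proves (3.6) and the bound on $\psi$.

If $h'\ge2h$, then $R'\le R/2$, and (3.7) holds because $\Delta<L_*$. For the rest of the proof assume $h'<2h$, so that $\hat h<3h$.

*The corrected slope.* By (2.7), (3.5) and (3.8),

$$\varsigma/h^2=(a-1)(2R-a)+O(h+\sqrt\Delta).$$

For small $\eta$ we have $2R-a>0$. Since $0<a\le L_*$,

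$$\xi\max\{a-1,0\}\le\xi(L_*-1)\frac a{L_*}=\frac T2\Big(1-\frac\Delta{L_*}\Big).$$

Using $a=L_*-\Delta$ and $\Delta=O(\sqrt\Delta)$, we conclude that

$$\begin{aligned}A&\le a+\frac T2\Big(1-\frac\Delta{L_*}\Big)(2R-a)+O(h+\sqrt\Delta)\\&=T\Big(1-\frac\Delta{L_*}\Big)R+L_*\Big(1-\frac T2\Big)+O(h+\sqrt\Delta).\end{aligned}\tag{3.9}$$

*The next step.* By (3.3), $t\ge p$ and $A\ge m$, we have $R/2<R'\le CA$. Thus (2.13) gives $t=T+O(h^2)$. Also $b^Tv=O(h\sqrt\Delta)$. By (2.9) and (3.8),

$$AB=T\|F_{k+1}\|\big(1+O(h^2+h\sqrt\Delta)\big)>0.$$

Since $\varepsilon_{k+1}\ge B$ and $A=O(R)$, it follows from (3.9) that

$$R'\le\frac AT+O(h+\sqrt\Delta)\le\Big(1-\frac\Delta{L_*}\Big)R+\frac{L_*}\gamma+C(h+\sqrt\Delta).$$

Finally, $Rh=1$ gives $C\sqrt\Delta\le\Delta R/(2L_*)+C^2L_*h/2$. This proves (3.7). ∎

The following theorem matches the lower bound (2.19).

**Theorem 3.2** *Let $T<2$, and let $F$ satisfy (1.2) with $L\le L_*$. Every run of EDLM2 without breakdown satisfies*

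$$\|F_N\|\le C(N+1)^{-\gamma}\exp(-c(L_*-L)N)\,\|F_0\|\qquad(N\ge0),\tag{3.10}$$

*where $c,C$ depend only on $m,p,q,\xi,\sigma,\rho$.*

*Proof* We first remove $a_k$ from (3.6). At a regular index, (3.7) and the inequality $1/(1-X)\ge1+X$ for $X<1$ give

$$h_{k+1}\ge h_k\Big(1+\frac{\Delta_k}{2L_*}-Ch_k\Big).$$

Hence $\Delta_kh_k\le2L_*(h_{k+1}-h_k)+Ch_k^2$, and (3.6) yields

$$\log\frac{\|F_{k+1}\|}{\|F_k\|}\le-L_*h_k+2L_*(h_{k+1}-h_k)+C_2(h_k^2+h_{k+1}^2),\tag{3.11}$$

with $C_2$ independent of $\eta$.

Fix $\eta$ so small that Lemma 3.4 applies, that $h\mapsto L_*h-2C_2h^2$ is increasing on $[0,\eta]$, and that

$$\Phi(R)=R+L_*/\gamma+C_1/R$$

is increasing on $[1/\eta,\infty)$. By (3.2), the sequence $D_k$ is nonincreasing, and there is $\omega\in(0,1)$ with

$$D_{k+1}\le\omega D_k\quad\text{for every long }k.\tag{3.12}$$

*Consecutive regular indices.* Let $i$ be the first index of a maximal block of consecutive regular indices. Since $\alpha_i=1$ and $h_i<1$, we have $i\ge1$. Since $i-1$ is not regular, it is long. By (2.8) and (3.3), $R_i\le M$ for a constant $M\ge1/\eta$.

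Define $Q_0=M$ and $Q_{j+1}=\Phi(Q_j)$. Then $Q_j\ge M+jL_*/\gamma$. Inserting this into the recursion gives

$$Q_j=jL_*/\gamma+O(\log(j+2)).$$

Suppose that $i,\dots,i+\ell-1$ are regular. By (3.7) and induction, $1/Q_j\le h_{i+j}\le\eta$ for $0\le j\le\ell$. Summing (3.11), we find

$$\log\frac{\|F_{i+\ell}\|}{\|F_i\|}\le C-\sum_{j<\ell}\big(L_*h_{i+j}-2C_2h_{i+j}^2\big)\le C-\sum_{j<\ell}\Big(\frac{L_*}{Q_j}-\frac{2C_2}{Q_j^2}\Big).$$

The last sum equals $\gamma\log(\ell+1)+O(1)$. Thus

$$D_{i+\ell}\le C(\ell+1)^{-\gamma}D_i.\tag{3.13}$$

*The polynomial factor.* Let $I$ be the number of nonregular indices in $\{0,\dots,N-1\}$. A long index accounts for at most three nonregular ones, so this set contains at least $(I-2)/3$ long indices.

Its regular indices form at most $I+1$ blocks. One of them, possibly empty, has a length $\ell$ with $\ell+1\ge(N+1)/(I+1)$. Apply (3.13) to this block and (3.12) to the long indices, all of which lie outside it. Then

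$$D_N\le C\omega^{(I-2)/3}(I+1)^\gamma(N+1)^{-\gamma}D_0\le C(N+1)^{-\gamma}D_0.\tag{3.14}$$

This proves the theorem when $\delta=0$.

*The exponential factor.* Let $\delta>0$. In a regular block, (3.5) and (3.7) give

$$R_{k+1}\le\Big(1-\frac{\delta}{2L_*}\Big)R_k+C.$$

The block starts with $R_i\le M$, so $h_k\ge c\delta$ at every regular index. There, $\psi_k\ge\frac12\|F_k\|$ and the first inequality in (3.2) yield $D_{k+1}\le(1-c\delta)D_k$.

If $k$ is not regular, (3.12) gives $D_{k+3}\le\omega D_k$. Since $\delta<L_*$, we have $D_{k+3}\le(1-c\delta)D_k$ in both cases. Use (3.14) up to iteration $\lfloor N/2\rfloor$ and this contraction afterwards. Together with $mD_k\le\|F_k\|\le L_*D_k$, this gives (3.10). ∎

The hypothesis of no breakdown holds automatically on two natural classes.

**Corollary 3.2** *Let $T<2$ and $0<m\le L$. Consider either*

(a) *all mappings satisfying (1.2), where $L^2-m^2<4pm$; or*

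(b) *all gradient mappings satisfying (1.2), where $L\le4p$.*

*On either class, EDLM2 never breaks down. It converges to $x^*$ for every member of the class and every starting point if and only if $L\le L_*$. For $1\le L\le L_*$, its worst-case residual lies between the bounds (2.19) and (3.10).*

*Proof* In case (a), $\|b_k\|^2\le L^2-m^2<4pm\le4t_kA_k$.

In case (b), we use the Baillon–Haddad theorem [4]: an $L$-Lipschitz gradient of a convex function satisfies

$$\|F(x)-F(y)\|^2\le L(F(x)-F(y))^T(x-y).$$

It gives $\|b_k\|^2\le La_k-a_k^2<4pa_k\le4t_kA_k$.

Lemma 2.1 therefore excludes breakdown in both cases. Both classes contain $F(x)=Lx$, so Theorems 2.2, 2.3 and 3.2 apply. ∎

## 4 Numerical examples

The examples below are direct evaluations of the formulas. They concern the algorithms as printed in [13], and we make no claim about the code behind its tables.

We take the values $\sigma=0.01$, $\rho=0.8$, $p=0.8$ and $q=-0.25$ from [13], so $T=1.05$. That paper gives the weight $0.1$ for EDLM1 but does not report $\kappa$. We take $\kappa=0.1$, that is, $\xi=0.3$ for EDLM2. Then

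$$L_*=\frac{11}{4}<4p,\qquad\gamma=\frac{42}{19},\qquad\frac1{4p}=\frac5{16}.$$

Table 1 summarizes Theorem 2.2 and Corollary 3.2 for these values.

**Table 1** EDLM2 on gradient mappings satisfying (1.2)

| Lipschitz constant | Order of the worst relative residual after $N$ iterations |
|---|---|
| $1\le L<11/4$ | $N^{-42/19}\exp(-\Theta((11/4-L)N))$ |
| $L=11/4$ | $N^{-42/19}$ |
| $L>11/4$ | bounded away from zero |

**Example 4.1** Apply EDLM2 to $F(x)=\frac{13}3x$. Then $K_k=1$, $\alpha_0=0.8^7$, and all later unit steps are accepted. With $H_0=\frac{13}3\cdot0.8^7$, Lemma 2.2 gives

$$x_N=x_0\prod_{k<N}(1-0.525^kH_0).$$

The limit is approximately $0.0268\,x_0$.

**Example 4.2** Problem 4.4 of [13] has components $\exp(x_i)-1$. Start EDLM2 at $(10,\dots,10)^T$. This mapping does not satisfy (1.2) globally, but the calculation in Lemma 2.2 needs only a continuous, strictly increasing scalar function.

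Let $r_k$ be the common component of $x_k$, and put $g_k=\exp(r_k)-1$ and $l_k=r_k-r_{k+1}$. The first accepted step is $\alpha_0=0.8^{35}$, which gives $1.0654<r_1<1.0655$. By (2.16) and (2.17),

$$l_{k+1}\le\frac{Tg_{k+1}}{\xi(a_k-1)(g_k+g_{k+1})}\,l_k\le\frac{1.75}{a_k-1}\,l_k.$$

Since $g_1<2$, $l_0<9$, $g_0>22000$ and $a_0>2400$, the first inequality gives $l_1<2\cdot10^{-6}$. While $r_{k+1}>1.06$, we have $a_k>2.88$ and hence $l_{k+1}\le0.94\,l_k$. By induction, $r_k>1.065$ for all $k$. Every component of the residual therefore stays above $1.9$, although the solution is $0$.

**Example 4.3** In (2.12), take $m=\frac14$ and $\zeta=\frac34$, so that $\chi=\frac94$. EDLM1 gives

$$F_1=\big(-\tfrac12,-\tfrac34\big)^T,\qquad t_0=\tfrac{33}{64},\qquad d_1=\big(-\tfrac{39}{32},\tfrac34\big)^T.$$

Thus $F_1^Td_1=\frac3{64}>0$, and the second line search cannot terminate.

**Example 4.4** This example supports Remark 2.1. Let

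$$F(x)=\begin{pmatrix}1/2&1/2\\1/2&1\end{pmatrix}x-e_1,\qquad x_0=0.$$

Then $d_0=z_0=e_1$, $x_1=(\frac12,-\frac12)^T$ and $F_1-F_0=(0,-\frac14)^T$. The quantity $\|F_0\|^2-\|F_1\|^2+s^T(F_0+F_1)$ is negative both for $s=x_1-x_0$ and for $s=\alpha_0d_0$. The consecutive-iterate formulas therefore give $w_0=F_1-F_0$ and $d_0^Tw_0=0$. With those formulas, neither method defines $d_1$.

## 5 Conclusion

When the function-value secant correction is built from $\frac12\|F\|^2$, no positive bounded DL parameter gives global convergence on all strongly monotone Lipschitz systems. With trial-step secant pairs, the limits of the two enhanced methods can be stated exactly. For $\sigma\le1-1/(4p)$, EDLM1 converges for all Lipschitz constants precisely when $m\ge1/(4p)$. For $T<2$, runs of EDLM2 without breakdown are guaranteed to converge precisely when $L\le1+T/(2\xi)$, and their worst-case rate at the threshold is polynomial. The parameter (2.20) removes both restrictions.

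We have not determined the threshold of EDLM2 for $T\ge2$, or the full set of pairs $(m,L)$ for which its line search can break down.

## References

1. Abdullahi, M., Abubakar, A.B., Feng, Y., Liu, J.: Comment on: "A derivative-free iterative method for nonlinear monotone equations with convex constraints". Numer. Algorithms (2023)
2. Abubakar, A.B., Kumam, P.: A descent Dai–Liao conjugate gradient method for nonlinear equations. Numer. Algorithms **81**, 197–210 (2019)
3. Babaie-Kafaki, S., Ghanbari, R.: A descent family of Dai–Liao conjugate gradient methods. Optim. Methods Softw. **29**(3), 583–591 (2014)
4. Baillon, J.-B., Haddad, G.: Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones. Israel J. Math. **26**, 137–150 (1977)
5. Dai, Y.H., Liao, L.Z.: New conjugacy conditions and related nonlinear conjugate gradient methods. Appl. Math. Optim. **43**(1), 87–101 (2001)
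6. Hager, W.W., Zhang, H.: A new conjugate gradient method with guaranteed descent and an efficient line search. SIAM J. Optim. **16**(1), 170–192 (2005)
7. Hamiss, K., Alshahrani, M., Syed, M.N.: Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. arXiv:2605.15570 (2026)
8. Jin, J., Wang, H., Deng, K.: Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations. arXiv:2403.14924 (2024)
9. Li, G., Tang, C., Wei, Z.: New conjugacy condition and related new conjugate gradient methods for unconstrained optimization. J. Comput. Appl. Math. **202**(2), 523–539 (2007)
10. Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970)
11. Solodov, M.V., Svaiter, B.F.: A globally convergent inexact Newton method for systems of monotone equations. In: Fukushima, M., Qi, L. (eds.) Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 355–369. Springer, Boston (1998)
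12. Waziri, M.Y., Ahmed, K., Sabi'u, J.: A Dai–Liao conjugate gradient method via modified secant equation for system of nonlinear equations. Arab. J. Math. **9**(2), 443–457 (2020)
13. Waziri, M.Y., Ahmed, K., Sabi'u, J., Halilu, A.S.: Enhanced Dai–Liao conjugate gradient methods for systems of monotone nonlinear equations. SeMA J. (2020). https://doi.org/10.1007/s40324-020-00228-9
14. Wei, Z., Li, G., Qi, L.: New quasi-Newton methods for unconstrained optimization problems. Appl. Math. Comput. **175**(2), 1156–1188 (2006)
15. Yabe, H., Takano, M.: Global convergence properties of nonlinear conjugate gradient methods with modified secant condition. Comput. Optim. Appl. **28**(2), 203–225 (2004)
16. Zhang, J.Z., Deng, N.Y., Chen, L.H.: New quasi-Newton equation and related methods for unconstrained optimization. J. Optim. Theory Appl. **102**(1), 147–167 (1999)
17. Zhang, L., Zhou, W.: Spectral gradient projection method for solving nonlinear monotone equations. J. Comput. Appl. Math. **196**, 478–484 (2006)
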